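# Stochastic Ellipsoid Methods with Nearly Optimal Updates for Multiple Obtuse Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stochastic ellipsoid method for robust feasibility problems must cover the part of an $n$-dimensional ellipsoid that survives several cuts. We study this step for $q\le n$ linearly independent central cuts whose normals form right or obtuse angles. A closed-form update is given whose volume is at most $\sqrt{(n+1)/(n-q+1)}$ times the minimum, and equals the minimum for orthogonal cuts. For $2\le q<n$, it improves the volume ratio of Wada and Fujisaki by at least the product of the sines of all pairwise angles. We then give an approximation scheme which comes within a factor $\exp(\tau)$ of the minimum volume in $(n/\tau)^{O(1/\tau^2)}$ operations, for any $\tau\in(0,1]$. Unless P = NP, the running time cannot be polynomial in $1/\tau$ as well, and without a condition on the angles no polynomial-time update attains a factor $\exp(n^\sigma)$ for a fixed $\sigma<1$.

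**Keywords:** Robust control; Randomized algorithms; Ellipsoid method; Minimum volume ellipsoid; Approximation scheme.

## 1. INTRODUCTION

Many design problems in robust control ask for a vector that meets convex constraints for every value of an uncertain parameter. The dependence on the parameter is usually nonconvex, so the constraints cannot be reduced to a short list. The stochastic ellipsoid method (Kanev, De Schutter, and Verhaegen, 2003; Oishi, 2007) samples the parameter instead, and shrinks an ellipsoid whenever its center violates a sampled constraint. Its progress is measured by the ratio of the new volume to the old one.

One sample often violates several constraints. Wada and Fujisaki (2008, 2010) used $q<n$ subgradients in a single update, provided that they form right or obtuse angles $\varphi_{ij}$ in the metric of the ellipsoid. Theorems 2 and 3 of their 2008 paper show that this update is valid and has an explicit volume ratio $f(n,q)$, with $f(n,q)<f(n,1)^q$ for $q\ge2$. This ratio does not depend on the angles, and it is not compared there with the smallest possible ratio $\rho^*$.

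In this paper, we determine how closely $\rho^*$ can be approached for such cuts, allowing also $q=n$. We first give a closed-form rule. For $2\le q<n$, its ratio is less than
$$f(n,q)\prod_{i<j}\sin\varphi_{ij},$$
which can be exponentially smaller than $f(n,q)$. The rule attains $\rho^*$ for orthogonal cuts and for sufficiently obtuse cuts, and never loses more than a factor $\sqrt{(n+1)/(n-q+1)}$. The main result, Theorem 5, reduces this loss to any fixed factor greater than one in polynomial time. The factor refers to the volume itself, not to its $n$-th root. We also prove that, unless P = NP, there is neither a fully polynomial scheme nor an extension to arbitrary angles.

Several earlier constructions are closely related. Minimum volume updates are known for parallel cuts (Todd, 1982; Güler and Gürtuna, 2007), and updates with two nonparallel cuts are due to Shor and Gershovich (1979) and Ech-Cherif and Ecker (1984). The sine factor for two obtuse cuts appears in the work of Stetsyuk (1996), and our change of coordinates extends that idea. Gershovich and Shor (1982) discuss ellipsoids around pyramidal parts of a ball. We have not been able to compare their formulas with ours, and claim no priority for the special ellipsoid (7). For general sets given by affine and quadratic inequalities, Mittal and Hanasusanto (2022) give an exact copositive program and semidefinite approximations. To our knowledge, no polynomial-time approximation scheme was available for an unbounded number of obtuse cuts. Our results concern the ellipsoid update, and do not improve the oracle complexity of polyhedral methods such as that of Vaidya (1996).

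Section 2 formulates the problem. Section 3 contains the algorithm and its analysis, Section 4 evaluates the volume ratios in examples, and Section 5 concludes. Two lemmas are proved in Appendix A.

## 2. PROBLEM FORMULATION

Let $n\ge2$, and let $v_i(z,\theta)$, $i=1,\dots,m$, be real measurable functions that are convex in $z\in\mathbb R^n$. The solution set of the robust feasibility problem is
$$\mathcal S\doteq\{z: v_i(z,\theta)\le0\ \text{ for all } i \text{ and all }\theta\in\Theta\}.\tag{1}$$
Given a probability measure $\mathcal P$ on $\Theta$ and $\varepsilon\in(0,1)$, a point is a *probabilistic solution* if it violates some constraint with probability at most $\varepsilon$. We wish either to find such a point with risk at most $\delta\in(0,1)$, or to certify that $\mathcal S$ has small volume within an initial ellipsoid.

Write $\mathcal E(c,Q)\doteq\{z:(z-c)^TQ^{-1}(z-c)\le1\}$ for $Q\succ0$. Its volume is proportional to $\sqrt{\det Q}$. Let $\mathcal E_k=\mathcal E(z_k,Q_k)$, and let the columns of $G=[g_1\ \cdots\ g_q]$ be subgradients of constraints violated at $z_k$. Then $\mathcal S\cap\mathcal E_k$ lies in
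$$\mathcal C\doteq\{z\in\mathcal E_k:G^T(z-z_k)\le0\}.\tag{2}$$
We denote by $\rho^*$ the minimum of $\mathrm{Vol}(\mathcal E)/\mathrm{Vol}(\mathcal E_k)$ over all ellipsoids $\mathcal E\supseteq\mathcal C$.

Put $A\doteq G^TQ_kG$, and define $\varphi_{ij}\in[0,\pi]$ by $\cos\varphi_{ij}=A_{ij}/\sqrt{A_{ii}A_{jj}}$. We call the cuts *obtuse* if they are linearly independent and $A_{ij}\le0$ for $i\ne j$. Right angles are thus included. For $q<n$ obtuse cuts, the ratio of Wada and Fujisaki (2008) is
$$f(n,q)=\min_{\alpha>0}\sqrt{\frac{(1+2\alpha+q\alpha^2)^n}{(1+2\alpha)^{n+q}}}.$$

Our updates need only the weaker condition
$$A\text{ is nonsingular and all entries of }A^{-1}\text{ are nonnegative.}\tag{3}$$
Indeed, obtuse cuts can be scaled so that $A=I-B$, where $B$ is entrywise nonnegative with zero diagonal. The spectral radius of $B$ is an eigenvalue by the Perron–Frobenius theorem, so it is less than one. Hence $A^{-1}=\sum_{l\ge0}B^l$, and (3) holds.

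Below, $e$ is the vector of ones, $e_i$ is a unit coordinate vector, and $\|\cdot\|$ is the Euclidean norm. An *operation* is a real arithmetic operation, comparison, or square root.

## 3. RANDOMIZED ALGORITHM

We first introduce coordinates along the edges of the cone in (2). Let $d\doteq n-q$ and
$$D\doteq\mathrm{diag}\big((A^{-1})_{ii}^{-1/2}\big),\qquad M\doteq DA^{-1}D,\qquad T\doteq[\,-Q_kGA^{-1}D\ \ \ V\,],\tag{4}$$
where $V\in\mathbb R^{n\times d}$ satisfies $G^TV=0$ and $V^TQ_k^{-1}V=I$. Under (3), the positive definite matrix $M$ has unit diagonal and entries in $[0,1]$.

Next, put $p\doteq\sqrt q$, $\nu\doteq p/(p+1)$, and $\Pi\doteq ee^T/q$. Let $\gamma$ be the smaller root of
$$\chi(t)\doteq p(1-t)(p+1-2t)-nt(p+1-2pt).\tag{5}$$
Since $\chi(0)>0$ and $\chi(1/2)=-d/2$, we have $0<\gamma\le1/2$, and $\gamma<1/2$ if $d>0$. Define two ellipsoids $\mathcal F_\pm\doteq\mathcal E(c_\pm,R_\pm)$ in $\mathbb R^q\times\mathbb R^d$ by
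$$c_+\doteq\Big(\frac{\gamma e}{p},0\Big),\qquad R_+\doteq(1-\gamma)^2\,\mathrm{diag}\Big(\Pi+\frac{I-\Pi}{1-2\nu\gamma},\ \frac{I_d}{1-2\gamma}\Big),\tag{6}$$
$$c_-\doteq\Big(\frac{e}{n+1},0\Big),\qquad R_-\doteq\frac n{n+1}\,\mathrm{diag}\Big(I-\frac{ee^T}{n+1},\ \frac{d+1}{d}I_d\Big).\tag{7}$$
When $d=0$, blocks of order $d$ are omitted and powers with exponent $d$ equal one. The second ellipsoid will be used when
$$M_{ij}\ge\frac{p-1}{(p+1)(d+1)}\quad\text{for all }i\ne j.\tag{8}$$

Choose $\mathcal E_0$ and $0<\mu<\mathrm{Vol}(\mathcal E_0)$. Following Oishi (2007) and Wada and Fujisaki (2008), set
$$\bar\ell\doteq\Big\lceil2(n+1)\ln\frac{\mathrm{Vol}(\mathcal E_0)}\mu\Big\rceil,\qquad\bar\kappa\doteq\Big\lceil\ln\frac{\bar\ell}\delta\Big/\ln\frac1{1-\varepsilon}\Big\rceil.$$

**Algorithm 1.**

1. Initialize $k:=0$ and $\kappa:=0$.
2. If $\mathrm{Vol}(\mathcal E_k)<\mu$, report infeasibility and stop. If $\kappa=\bar\kappa$, return $z_k$ and stop.
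3. Take an independent sample $\theta_k$ from $\mathcal P$. If $z_k$ satisfies all constraints at $\theta_k$, put $\mathcal E_{k+1}:=\mathcal E_k$ and $\kappa:=\kappa+1$, and go to Step 6.
4. Put $\kappa:=0$ and compute subgradients of the violated constraints. If one is zero, report infeasibility and stop. Otherwise choose $q\ge1$ of them satisfying (3). A single one always qualifies.
5. Let $(c,R):=(c_-,R_-)$ if (8) holds, and $(c,R):=(c_+,R_+)$ otherwise. Put
$$z_{k+1}:=z_k+Tc,\qquad Q_{k+1}:=TRT^T.$$
6. Increase $k$ by one and return to Step 2.

*Remark 1.* The matrix $V$ enters Step 5 only through $VV^T=Q_k-Q_kGA^{-1}G^TQ_k$. The update therefore takes $O(n^2q)$ operations. For $q=1$, it is the classical one.

We begin with the validity of the update.

**Theorem 2.** Under (3), Step 5 gives $\mathcal C\subseteq\mathcal E_{k+1}$.

**Proof.** From (4), $G^TT=[-D\ \ 0]$ and $T^TQ_k^{-1}T=\mathrm{diag}(M,I)$. Thus $\mathcal C=z_k+T\mathcal K$, where
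$$\mathcal K\doteq\{x=(u,y)\in\mathbb R^q\times\mathbb R^d:\ u\ge0,\ u^TMu+\|y\|^2\le1\}.$$
For $u\ge0$, write $a=\|u\|$, $r=\sqrt{u^TMu}$, and $s=e^Tu$. Then
$$a\le r\le s\le pa.\tag{9}$$
In particular, $\mathcal K$ lies in the unit ball.

The inequality defining $\mathcal F_+$ is
$$(s/p-\gamma)^2+(1-2\nu\gamma)(a^2-s^2/q)+(1-2\gamma)\|y\|^2-(1-\gamma)^2\le0.$$
Its left-hand side equals
$$(1-2\gamma)(\|x\|^2-1)-\frac{2\gamma}{p}\Big[s(1-a)+\frac{(s-a)(pa-s)}{p+1}\Big].$$
By (9), $\mathcal K\subseteq\mathcal F_+$, whether or not (8) holds.

For $\mathcal F_-$, expansion gives
$$1+n(x-c_-)^TR_-^{-1}(x-c_-)=(n+1)H_-(x),\qquad H_-(x)\doteq a^2+\frac{(1-s)^2+d\|y\|^2}{d+1}.\tag{10}$$
Hence $\mathcal F_-=\{H_-\le1\}$. On $\mathcal K$ we have $\|y\|^2\le1-r^2$ and $r\le1$, so
$$(d+1)(H_-(x)-1)\le\Phi(u)\doteq(s-r)^2-(d+1)(r^2-a^2),\tag{11}$$
with equality when $r=1$. If (8) holds, then (9) yields
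$$(d+1)(r^2-a^2)\ge\frac{p-1}{p+1}(s^2-a^2)\ge(s-a)^2\ge(s-r)^2.$$
Thus $\Phi\le0$ and $\mathcal K\subseteq\mathcal F_-$. □

No solution is therefore lost in an update. To measure the progress, put $\Delta\doteq\sqrt{\det M}$, which is at most one by Hadamard's inequality, and $f_\pm\doteq\sqrt{\det R_\pm}$. Explicitly,
$$f_+^2=\frac{(1-\gamma)^{2n}}{(1-2\nu\gamma)^{q-1}(1-2\gamma)^{d}},\qquad f_-^2=\frac{d+1}{n+1}\cdot\frac{(1+1/d)^d}{(1+1/n)^n}.$$

**Theorem 3.** Assume (3), and let $\rho\doteq\mathrm{Vol}(\mathcal E_{k+1})/\mathrm{Vol}(\mathcal E_k)$ be the ratio of Step 5. Then
$$\Delta f_-\le\rho^*\le\rho\le\Delta f_+.\tag{12}$$
If $A$ is diagonal, then $\rho=\rho^*=f_+$. If (8) holds, then $\rho=\rho^*=\Delta f_-$. For all $1\le q\le n$,
$$f_+\le f(n,1)^q\le\Big(\frac n{n+1}\Big)^{q/2},\tag{13}$$
$$\frac\rho{\rho^*}\le\frac{f_+}{f_-}\le\min\Big\{\sqrt{\frac{n+1}{d+1}},\ \exp\frac{q^2}{2n(d+1)}\Big\}.\tag{14}$$
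For obtuse cuts with $2\le q<n$,
$$\rho<f(n,q)\prod_{i<j}\sin\varphi_{ij}.\tag{15}$$

**Proof.** We start with (12) and the equality cases. Since $(\det T)^2=\Delta^2\det Q_k$, an ellipsoid $\mathcal E(c,R)\supseteq\mathcal K$ corresponds to the volume ratio $\Delta\sqrt{\det R}$.

Let $\pi_0$ be the uniform distribution on the points $(0,\pm e_j)$, or the point mass at the origin if $d=0$. Let $\pi_1$ be uniform on the points $(e_i,0)$. The distribution
$$\pi_-\doteq\frac{(d+1)\pi_0+q\pi_1}{n+1}$$
is supported in $\mathcal K$, with mean $c_-$ and covariance $R_-/n$. By Lemma 8(1) (see Appendix A), $\rho^*\ge\Delta f_-$. Since $\mathcal K\subseteq\mathcal F_+$, also $f_-\le f_+$. This proves (12) and the assertion under (8).

If $A$ is diagonal, then $M=I$ and $(e/p,0)\in\mathcal K$. Mix $\pi_0$, $\pi_1$, and this point with the respective weights
$$w_0=\frac{(1-\gamma)(p+1-(q+1)\gamma)}{p+1-2\gamma},\quad w_1=\frac{p(p+1)\gamma(1-\gamma)}{p+1-2\gamma},\quad w_2=\frac{(p-1)\gamma^2}{p+1-2\gamma}.$$
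They sum to one, and $w_1/p+w_2=\gamma$. Substituting $\chi(\gamma)=0$ gives
$$\frac{w_1}q+w_2-\gamma^2=\frac{(1-\gamma)^2}n,\quad\frac{w_1}q=\frac{(1-\gamma)^2}{n(1-2\nu\gamma)},\quad(1-2\gamma)w_0=\frac{d(1-\gamma)^2}n.\tag{16}$$
Clearly $w_1,w_2\ge0$, and (16) gives $w_0>0$ if $d>0$. If $d=0$, the roots of $\chi$ are $1/2$ and $(p+1)/(q+1)$, so again $w_0\ge0$. By (16), the mixture has covariance $R_+/n$. Lemma 8(1) gives $\rho^*\ge f_+$, and hence $\rho=\rho^*=f_+$.

We turn to (13) and (14). For $M=I$ and any $\alpha>0$, the set $\mathcal K$ lies in the ellipsoid $\|x\|^2+2\alpha(a^2-s)\le1$ of Wada and Fujisaki, even if $q=n$. Its shape matrix has determinant $(1+2\alpha+q\alpha^2)^n/(1+2\alpha)^{n+q}$. Taking $\alpha=1/(n-1)$ and using Bernoulli's inequality, we obtain
$$f_+^2\le\Big(1+\frac q{n^2-1}\Big)^n\Big(\frac{n-1}{n+1}\Big)^q\le f(n,1)^{2q}.$$
Moreover,
$$f(n,1)^2=\Big(\frac n{n+1}\Big)^2\Big(1+\frac1{n^2-1}\Big)^{n-1}\le\Big(\frac n{n+1}\Big)^2\exp\frac1{n+1}\le\frac n{n+1}.$$
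This proves (13), which in turn gives
$$\frac{f_+^2}{f_-^2}\le\Big(1+\frac q{d+1}\Big)\Big(1-\frac q{n(d+1)}\Big)^d.$$
Dropping the second factor, or applying $1+t\le\exp t$ to both factors, yields (14).

It remains to prove (15). The shape matrix of the ellipsoid of Wada and Fujisaki has a scalar $u$-block, whereas $R_+$ does not when $q\ge2$. The equality case of Lemma 8(1) therefore gives $f_+<f(n,q)$ for $2\le q<n$.

Scale the obtuse cuts so that $A=I-B$ as in Section 2. This leaves $M$ unchanged. We use the standard expansion $-\ln\det A=\sum_{l\ge1}\mathrm{tr}(B^l)/l$. It is a sum over closed walks $w=(i_1,\dots,i_l)$ of the nonnegative weights $\mathrm{wt}(w)=B_{i_1i_2}\cdots B_{i_li_1}/l$. Apply the same expansion with row and column $i$ deleted. Cramer's rule then shows that $\ln(A^{-1})_{ii}$ is the total weight of the walks visiting $i$. If $\#w$ is the number of distinct indices in $w$, it follows that
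$$-\ln\Delta^2=\sum_i\ln(A^{-1})_{ii}+\ln\det A=\sum_w(\#w-1)\,\mathrm{wt}(w).$$
The walks visiting exactly $i$ and $j$ have total weight $-\ln(1-B_{ij}^2)$. Keeping only these walks gives $\Delta\le\prod_{i<j}\sin\varphi_{ij}$, and (15) follows. □

Thus $f_+$ is the best ratio that any rule can guarantee from $n$ and $q$ alone, and $\Delta$ is an additional gain from the angles. By (14), Step 5 is optimal up to a factor $1+O(q^2/n^2)$ when $q\le n/2$.

*Remark 4.* Under (3), the bound (14) is also attainable for deep cuts. These replace $u\ge0$ by $u\ge u^0$ for some $u^0\ge0$. The remaining set has interior only if $\varrho^2\doteq1-(u^0)^TMu^0>0$. In that case, let $t_i>0$ solve $t_i^2+2(Mu^0)_it_i=\varrho^2$, and substitute $u_i=u^0_i+t_iu_i'$ and $y=\varrho y'$. Dropping the nonnegative cross terms in the quadratic constraint gives first $u'_i\le1$, and then $\|u'\|^2+\|y'\|^2\le1$. The transformed set thus lies in $\mathcal F_+$ and contains the support of $\pi_-$.

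When $q$ is close to $n$, the bound (14) leaves a gap of order $\sqrt n$. The next theorem closes it. We cover only the points of $\mathcal K$ for which $u$ has few nonzero entries, and show that a small explicit enlargement covers all of $\mathcal K$.

**Theorem 5.** Assume (3), with any $1\le q\le n$, and let $\tau\in(0,1]$. An ellipsoid containing $\mathcal C$ with volume ratio at most $\exp(\tau)\rho^*$ can be computed deterministically in $(n/\tau)^{O(1/\tau^2)}$ operations. A ratio at most $(\rho^*)^{1-\tau}$ can be obtained in $(n/\tau)^{O(1/\tau^4)}$ operations.

**Proof.** Write $\hat x=(1,x)$, and put
$$\eta=\frac\tau{70},\qquad N=\Big\lceil\frac3{\eta^2}\Big\rceil,\qquad\zeta=\frac\tau{4(n+1)},\qquad J=\Big\lceil\frac{2(N+1)}\zeta\Big\rceil.$$

We first solve a finite problem. Let $\Gamma$ consist of the points of $\mathcal K\cap J^{-1}\mathbb Z^n$ with at most $N$ nonzero entries in $u$ and at most one in $y$. It contains the origin and all $n$ unit coordinate vectors, and is found by testing at most $(2nJ+1)^{N+1}$ points. For a finite set that affinely spans $\mathbb R^n$, the algorithm of Khachiyan (1996) finds a distribution on the set whose moment matrix $\Lambda=\mathbb E\,\hat x\hat x^T$ is nonsingular and satisfies
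$$\hat x^T\Lambda^{-1}\hat x\le(1+\zeta)(n+1)\qquad\text{for all }x\in\Gamma.\tag{17}$$
Its number of operations is polynomial in $|\Gamma|$, $n$, and $1/\zeta$.

Average this distribution over the signed permutations of $y$. In $\Lambda$, this deletes the blocks coupling $y$ to $(1,u)$ and replaces the $y$-block by the scalar matrix of the same trace. Inequality (17) is preserved, because $\Gamma$ is invariant and $\hat x^T\Lambda^{-1}\hat x$ is convex in $\Lambda$. Completing a square, we can now write
$$H(x)\doteq\frac{\hat x^T\Lambda^{-1}\hat x}{n+1+\tau}=h(1-b^Tu)^2+u^TSu+\beta\|y\|^2,$$
with $h,\beta>0$ and $S\succ0$. If $d=0$, all terms involving $y$ or $\beta$ are omitted.

We claim that
$$H(x)\le1\quad\text{whenever }x\in\mathcal K\text{ and }u\text{ has at most }N\text{ nonzero entries.}\tag{18}$$
Replace $y$ by $\|y\|e_1$, which does not change $H$, and round every coordinate down to a multiple of $1/J$. The rounded point lies in $\Gamma$, since $M$ is entrywise nonnegative. At most $N+1$ coordinates have changed. By (17), each vector $(0,e_i)=(1,e_i)-(1,0)$ has $\Lambda^{-1}$-norm at most $2\sqrt{(1+\zeta)(n+1)}$. The triangle inequality gives
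$$\hat x^T\Lambda^{-1}\hat x\le(1+\zeta)^3(n+1)\le(1+4\zeta)(n+1)=n+1+\tau,$$
which is (18).

Next, we show that $S$ and $\beta$ are close to $I$ and $1$. By (18), $h\le1$, $S_{ii}\le1$, and $\beta\le1$. Put $\lambda_i=\sqrt{1-S_{ii}}$. Block inversion gives
$$\mathrm{diag}(S^{-1},\beta^{-1}I_d)=(n+1+\tau)\,\mathbb E\,xx^T.$$
Since $\mathcal K$ lies in the unit ball, $\mathrm{tr}\,S^{-1}+d/\beta\le n+2$. Using $\mathrm{tr}\,S=q-\|\lambda\|^2$, we rewrite this as
$$\mathrm{tr}(S+S^{-1}-2I)+\|\lambda\|^2+d\,\frac{1-\beta}\beta\le2.\tag{19}$$
The matrix $S+S^{-1}-2I$ is positive semidefinite, so all three terms are nonnegative. In particular, $S^{-1}\preceq4I$.

We now enlarge the ellipsoid. Define
$$H'(x)\doteq(1-3\eta)h(1-b^Tu)^2+u^T(S-4\eta\lambda\lambda^T)u+\big(\beta-4\eta(1-\beta)\big)\|y\|^2.$$
Regard $H$ and $H'$ also as quadratic forms in $\hat x$. By (19), $H'$ is positive definite and
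$$\frac{\det H'}{\det H}=(1-3\eta)(1-4\eta\lambda^TS^{-1}\lambda)\Big(1-4\eta\frac{1-\beta}\beta\Big)^d\ge1-35\eta=1-\frac\tau2.\tag{20}$$

To prove containment, apply Lemma 9 with
$$\xi=(u,\|y\|),\quad\bar M=\mathrm{diag}(M,1),\quad L=\mathrm{diag}(M-S,1-\beta),\quad\bar b=(b,0).$$
Its hypothesis is the homogeneous form of (18) on the surface $u^TMu+\|y\|^2=1$. At every point of $\mathcal K$ on this surface, the lemma gives
$$(1-3\eta)h(1-b^Tu)^2+u^TSu+\beta\|y\|^2\le1+2\eta\big(\lambda^Tu+\sqrt{1-\beta}\,\|y\|\big)^2.$$
The last square is at most $2(\lambda^Tu)^2+2(1-\beta)\|y\|^2$, so $H'\le1$ at these points. Since $H'(0)\le1$ and $H'$ is convex, $H'\le1$ on all of $\mathcal K$.

To bound the volume, write $H'(x)=t+(x-c)^TP(x-c)$, where $0<t<1$. Then $\det H'=t\det P$ and $\{H'\le1\}=\mathcal E(c,R)$ with $R=(1-t)P^{-1}$. From (20) and $t(1-t)^n\le n^n/(n+1)^{n+1}$,
$$\det R=\frac{t(1-t)^n}{\det H'}\le\frac{(1+\tau/(n+1))^{n+1}}{1-\tau/2}\,n^n\det\Lambda\le\exp(2\tau)\,n^n\det\Lambda.$$
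Lemma 8(1) gives $n^n\det\Lambda\le(\rho^*/\Delta)^2$. Hence $z_k+T\mathcal E(c,R)$ has the required volume. The work is polynomial in $(2nJ+1)^{N+1}$, which proves the first assertion.

For the second assertion, (12) and (13) give $\ln(1/\rho^*)\ge q/(2(n+1))$. If $q\le\tau n/2$, then (14) gives $\ln(\rho/\rho^*)\le\tau q/(2(n+1))$, so Step 5 suffices. Otherwise $\ln(1/\rho^*)\ge\tau/6$, and we apply the first assertion with tolerance $\tau^2/6$. □

The sparsity $N$ is independent of the dimension because the bound (19) is. The following result shows that two natural strengthenings of Theorem 5 are impossible. In it, inputs and outputs are rational, and time is measured in the Turing model.

**Theorem 6.** Suppose that P $\ne$ NP.

1. For obtuse cuts with $q<n$, no algorithm covers $\mathcal C$ by an ellipsoid with ratio at most $\exp(\tau)\rho^*$ in time polynomial in the input length and $1/\tau$.
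2. Fix $\sigma\in(0,1)$. For $q<n$ linearly independent cuts with arbitrary angles, no polynomial-time algorithm covers $\mathcal C$ by an ellipsoid with ratio at most $\exp(n^\sigma)\rho^*$.

**Proof.** It is NP-complete to decide whether the clique number $\omega$ of a graph exceeds a given integer $j$. We may assume that the graph is large and has more than $j\ge2$ vertices. If $\bar B$ is the adjacency matrix of the complementary graph, then (Motzkin and Straus, 1965)
$$u^T(I+\bar B)u\ge(e^Tu)^2/\omega\qquad\text{for all }u\ge0.\tag{21}$$
Both reductions use $z_k=0$ and $G=-[I_q\ \ 0]^T$.

For statement 1, let the graph have $q$ vertices. Put $\psi_j=(\sqrt j-1)/(\sqrt j+1)$ and $\zeta=1/(20q^2)$. Since $\psi_{j+1}-\psi_j\ge5\zeta$, the interval $[\psi_j+2\zeta,\psi_{j+1}-2\zeta]$ contains an integer multiple $w$ of $\zeta$. Take
$$W=w(ee^T-I)+2q\bar B,\qquad d=q^7,\qquad Q_k=\mathrm{diag}(I-W/d,\ I_d).$$
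As $\|W\|\le3q^2$, the cuts are obtuse and $A^{-1}=I+W/d+O(q^4/d^2)$. For large $q$, the off-diagonal entries of $(d+1)M$ and $W$ therefore differ by $O(q^{-3})$, and hence by at most $\zeta$.

Suppose that $\omega\le j$. For $u\ge0$ with $s=1$, the function in (11) satisfies
$$\Phi(u)\le(1-a)^2-\psi_j(1-a^2)-2q\,u^T\bar Bu=(1+\psi_j)(1-a)(j^{-1/2}-a)-2q\,u^T\bar Bu.$$
This is nonpositive if $a\ge j^{-1/2}$. It is also nonpositive if $a<j^{-1/2}$, because (21) then gives $u^T\bar Bu\ge1/j-a^2\ge(j^{-1/2}-a)/q$. By homogeneity and (11), $\mathcal K\subseteq\mathcal F_-$. Thus $\rho^*=\Delta f_-$.

Suppose instead that $\omega>j$, and let $u$ be uniform on a clique of size $j+1$, with $s=1$. Then
$$(d+1)(r^2-a^2)\le(\psi_{j+1}-\zeta)(1-a^2)\le(1-a)^2-\zeta/2.$$
In particular $r-a\le d^{-1/2}$, so $\Phi(u)\ge\zeta/2-2d^{-1/2}\ge\zeta/4$. By the equality case of (11), $x=(u/r,0)$ satisfies $H_-(x)\ge1+\vartheta$, where $\vartheta=\zeta/(4(d+1))$. By (10), the moment matrix $\Lambda$ of $\pi_-$ satisfies $\hat x^T\Lambda^{-1}\hat x=(n+1)H_-(x)$. The two parts of Lemma 8 now give
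$$(\rho^*)^2\ge\Delta^2f_-^2\exp(\vartheta^2/8).$$
An algorithm run with $\tau=\vartheta^2/32$ would distinguish the two cases, by comparison of its squared ratio with the rational number $\Delta^2f_-^2(1+\vartheta^2/8)$. Since $n$ and $1/\tau$ are polynomial in $q$, statement 1 follows.

For statement 2, attach to every vertex its own copy of the complement of the cycle on $\mathbb Z_{2j+1}$, sharing only that vertex. Let $l$ and $\bar B$ now refer to the number of vertices and the complement of the enlarged graph. Its clique number is $\max(\omega,j)$. Each copy contains the $j$-cliques $\{i,i+2,\dots,i+2j-2\}$, with indicator vectors $t_i$. Let $X$ be the sum of $t_it_i^T$ over all $i$ and all copies. Then
$$I/4\preceq X\preceq j^2I.$$
The upper bound follows from the row sums. The lower bound holds because, within one copy, $t_i+t_{i+1}=e-e_{i-1}$, and so $\|u\|^2\le\|(ee^T-I)u\|^2\le4\sum_i(t_i^Tu)^2$.

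Put $C=j(I+\bar B)-ee^T$ and $P=X^{-1}+C/(2j^3l)$. Since $\|C\|\le jl$ and $t_i^TCt_i=0$, we have $P\succ0$ and $\mathrm{tr}(PX)=l$. Take $q=Kl$, $n=q+1$, and $Q_k=\mathrm{diag}(P^{-1},\dots,P^{-1},1)$, with $K$ equal blocks.

If $\omega\le j$, then (21) gives $u^TCu\ge0$ for $u\ge0$. Hence $\mathcal C\subseteq\mathcal E(0,\mathrm{diag}(X,\dots,X,1))$, whose shape matrix has determinant $(\det X)^K$.

If $\omega>j$, the indicator $u$ of a $(j+1)$-clique satisfies $u^TCu=-\|u\|^2$. Thus $u^TPu\le(1-\vartheta)u^TX^{-1}u$, where now $\vartheta=1/(8j^3l)$. Scale $u$ so that $u^TPu=l$. Lemma 8(2) gives a convex combination $X'$ of $X$ and $uu^T$ with $\det X'\ge\exp(\vartheta^2/8)\det X$. Since $\mathrm{tr}(PX')=l$, we can write
$$X'=\sum_i\alpha_ix_ix_i^T,\qquad x_i\ge0,\quad x_i^TPx_i=1,\quad\alpha_i\ge0,\quad\sum_i\alpha_i=l.$$
Place mass $\alpha_i/(n+1)$ at $x_i$ in each of the $K$ blocks, and mass $1/(n+1)$ at each of $\pm e_n$. This is a distribution on $\mathcal C$. In its moment matrix $\Lambda$, the last coordinate is uncoupled and has second moment $2/(n+1)$. In the remaining block, the Schur complement of the first $q$ spatial coordinates is at least $2/(n+1)$, the probability that they all vanish. Hence $\det\Lambda\ge4(\det X')^K/(n+1)^{n+1}$. By Lemma 8(1), every ellipsoid containing $\mathcal C$ has a shape matrix of determinant at least
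$$(\det X)^K\exp(K\vartheta^2/8)/(n+1).$$
If $K$ is a sufficiently large fixed power of $l$, depending only on $\sigma$, this exceeds $(\det X)^K\exp(4n^\sigma)$. An algorithm as in statement 2 would return a determinant at most $(\det X)^K\exp(2n^\sigma)$ when $\omega\le j$, and so would distinguish the two cases. □

The angle condition thus separates a class with an approximation scheme from a class in which even rough approximation is hard. We close the section with the consequences for the robust feasibility problem.

**Theorem 7.** Algorithm 1 has the following properties. They persist if Step 5 uses the ellipsoid of Theorem 5 whenever it is smaller.

1. The sum of $q+2(n+1)\ln(1/\Delta)$ over all updates except the last is less than $\bar\ell$. In particular, there are at most $\bar\ell$ updates and $\bar\kappa\bar\ell$ samples.
2. The probability of returning a point that is not a probabilistic solution is at most $\delta$.
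3. If infeasibility is reported, then $\mathrm{Vol}(\mathcal S\cap\mathcal E_0)<\mu$.

**Proof.** By (12) and (13), each update has ratio less than $\Delta\exp(-q/(2(n+1)))$. The volume before the last update is at least $\mu$, which bounds the sum. After $\bar\ell$ updates the volume is below $\mu$. Thus at most $\bar\ell$ centers are tested, each with at most $\bar\kappa$ samples.

For statement 2, we use the argument of Oishi (2007). Conditionally on the past, a center that is not a probabilistic solution passes $\bar\kappa$ tests with probability at most $(1-\varepsilon)^{\bar\kappa}\le\delta/\bar\ell$. A union bound over the centers gives the claim.

Finally, Theorem 2 (or Theorem 5) gives $\mathcal S\cap\mathcal E_0\subseteq\mathcal E_k$ for all $k$. A zero subgradient of a violated constraint implies $\mathcal S=\emptyset$. This proves statement 3. □

In the stopping rule of Wada and Fujisaki (2008), an update counts as $q$ single cuts. Here an obtuse update counts as at least $q+2(n+1)\sum_{i<j}\ln(1/\sin\varphi_{ij})$. The worst-case bound $\bar\ell$ is unchanged, since each sample may supply only one usable cut.

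## 4. NUMERICAL EXAMPLES

We evaluate the formulas for $n=20$ and $q=3$, the sizes in the control example of Wada and Fujisaki (2008). Let all three angles have cosine $-t$, with $0\le t<1/2$. Then $M_{ij}=t/(1-t)$ for $i\ne j$. In each case of Table 1, either $A$ is diagonal or (8) holds, so Step 5 is exactly optimal.

**Table 1.** Volume ratios of one update for $n=20$, $q=3$

| $\cos\varphi_{ij}$ | $0$ | $-0.1$ | $-0.3$ | $-0.45$ |
|---|---|---|---|---|
| $f(20,3)$ | 0.9275 | 0.9275 | 0.9275 | 0.9275 |
| $\rho=\rho^*$ | 0.9242 | 0.9079 | 0.7195 | 0.2728 |

The gain is small for orthogonal cuts and grows quickly with the angles. In the last column, one update reduces the volume as much as about 52 single cuts.

For a second example, let $q<n$ be even. Suppose that the cuts form $q/2$ pairs at $120^\circ$, and that all other angles are right angles. Then $\Delta=(3/4)^{q/4}$, so $\rho<(3/4)^{q/4}f(n,q)$. The improvement is exponential in the number of cuts.

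## 5. CONCLUSION

For linearly independent obtuse central cuts, and more generally under (3), we have obtained a closed-form update with attained upper and lower bounds on the optimal ratio. We have also obtained a polynomial-time approximation scheme for the minimum volume update. Unless P = NP, the scheme cannot be made fully polynomial or extended to arbitrary angles. Both updates retain the probabilistic guarantees of the stochastic ellipsoid method.

The exponent in Theorem 5 is large, so Step 5 is the rule intended for computation. We do not know whether an approximation scheme also exists for deep cuts.

## Appendix A. COMPLEMENTS TO THEOREMS 3, 5, AND 6

The first lemma is classical. Its first part is the sufficiency argument for the conditions of John (1948), and its second part is the ascent step of optimal design, as used by Khachiyan (1996).

**Lemma 8.**

1. Let a distribution supported in $\mathcal E(c,R)\subset\mathbb R^n$ have covariance $\Sigma\succ0$ and moment matrix $\Lambda=\mathbb E\,\hat x\hat x^T$. Then $\det R\ge\det(n\Sigma)=n^n\det\Lambda$, and equality forces $R=n\Sigma$.
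2. Let $X\succ0$ have order $l$, and let $x^TX^{-1}x\ge l(1+\vartheta)$ with $0<\vartheta\le1$. Then some convex combination of $X$ and $xx^T$ has determinant at least $\exp(\vartheta^2/8)\det X$.

**Proof.** Taking expectations in the inequality defining the ellipsoid gives $\mathrm{tr}(R^{-1}\Sigma)\le1$. Statement 1 follows from the arithmetic–geometric mean inequality and $\det\Lambda=\det\Sigma$.

For statement 2, take $(X+txx^T)/(1+t)$ with $t=\vartheta/(l(1+\vartheta))$. The logarithm of the determinant increases by at least
$$\ln(1+\vartheta)-\frac\vartheta{1+\vartheta}\ge\frac{\vartheta^2}{2(1+\vartheta)^2}\ge\frac{\vartheta^2}8.\qquad\square$$

The second lemma uses Maurey's sampling method (Pisier, 1981). Sparse points play a similar role in quadratic optimization over the simplex (Bomze and de Klerk, 2002). Here the error must be controlled by the diagonal of $L$, because a uniform error would be magnified $n$ times in the logarithm of the volume.

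**Lemma 9.** Let $\bar M\succeq0$ have unit diagonal, and put $r(\xi)=\sqrt{\xi^T\bar M\xi}$. Let $L$ be symmetric, $\bar b$ a vector, $h\ge0$, $0<\eta\le1/3$, and $N\ge3/\eta^2$ an integer. Suppose that
$$\xi^TL\xi\ge h\big(r(\xi)-\bar b^T\xi\big)^2\tag{A.1}$$
for every $\xi\ge0$ with at most $N$ nonzero entries. Then, with $\lambda_i=\sqrt{L_{ii}}$, every $\xi\ge0$ satisfies
$$\xi^TL\xi+2\eta(\lambda^T\xi)^2\ge(1-3\eta)\,h\big(r(\xi)-\bar b^T\xi\big)^2.$$

**Proof.** Fix $\xi\ge0$, $\xi\ne0$, and write
$$s=e^T\xi,\qquad r=r(\xi)\le s,\qquad\ell=\lambda^T\xi,\qquad F=\sqrt h\,|r-\bar b^T\xi|.$$
Applying (A.1) to $e_i$ gives $\lambda_i\ge\sqrt h\,|1-\bar b_i|$. Therefore
$$\sqrt h\,(s-r)\le F+\ell.\tag{A.2}$$

On the support of $\xi$, define probabilities $\pi_i=\frac12(\xi_i/s+\lambda_i\xi_i/\ell)$, or $\pi_i=\xi_i/s$ if $\ell=0$. The numbers $w_i=\xi_i/\pi_i$ satisfy $0<w_i\le2s$ and $\lambda_iw_i\le2\ell$. Draw $i_1,\dots,i_N$ independently from $\pi$, and put
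$$Z=\frac1N\sum_{t=1}^Nw_{i_t}e_{i_t},\qquad\Omega=e^TZ.$$
Then $Z$ satisfies (A.1), $\mathbb EZ=\xi$, and $\mathbb E\Omega=s$. Independence gives
$$\mathbb E\,Z^TLZ=\frac{N-1}N\xi^TL\xi+\frac1N\sum_i\xi_iw_i\lambda_i^2\le\frac{N-1}N\xi^TL\xi+\frac{2\ell^2}N.\tag{A.3}$$

We next estimate $\mathbb E\,r(Z)$. All terms in
$$\Omega^2-r(Z)^2=\frac1{N^2}\sum_{t\ne t'}w_{i_t}w_{i_{t'}}(1-\bar M_{i_ti_{t'}})$$
are nonnegative, and each summand has expectation $s^2-r^2$. Conditionally on $i_t$ and $i_{t'}$, the expectation of $\Omega$ is at most $(N+2)s/N$. By Jensen's inequality, that of $1/\Omega$ is at least $N/((N+2)s)$. Hence
$$\mathbb E\Big[\Omega-\frac{r(Z)^2}\Omega\Big]\ge\frac{N-1}{N+2}\cdot\frac{s^2-r^2}s.$$
The Cauchy–Schwarz inequality now yields
$$(\mathbb E\,r(Z))^2\le s\,\mathbb E\frac{r(Z)^2}\Omega\le r^2+\frac3{N+2}(s^2-r^2)\le\big(r+\eta(s-r)\big)^2.$$
Convexity gives $\mathbb E\,r(Z)\ge r$. Together with (A.2), we obtain
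$$0\le\sqrt h\,(\mathbb E\,r(Z)-r)\le\eta(F+\ell).$$
Taking expectations in (A.1) and using Jensen's inequality, we find
$$\mathbb E\,Z^TLZ\ge h\big(\mathbb E\,r(Z)-\bar b^T\xi\big)^2\ge F^2-2\eta F(F+\ell)\ge(1-3\eta)F^2-\eta\ell^2.$$
Combining this with (A.3) gives
$$\xi^TL\xi\ge(1-3\eta)F^2-\frac{N\eta+2}{N-1}\,\ell^2.$$
Since $N\eta\ge9$, the last coefficient is at most $2\eta$. □
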